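# When Non-Convex Duality Is a Change of Variables

Claude

*Autonomous unpublished manuscript*

Let $L$ be a smooth coercive Lagrangian on $\mathbb R^n\times\mathbb R^m$, $n\le m$, with positive-definite partial Hessians. Let $f$ and $g$ be the primal and dual functionals obtained by minimizing $L$ in one variable. We prove that one global diffeomorphism transforms $g$ into $f$ plus a sum of $m-n$ squares and matches dual critical points, provided that index plus nullity is less than $m/2$ at every critical point. The critical points may be degenerate and non-isolated. The bound is sharp for every $n=m\ge2$, but it can be omitted when the coupling is bilinear. Under a stronger convexity hypothesis, a topological version holds for non-differentiable Lagrangians on infinite-dimensional Hilbert spaces.

## 1. INTRODUCTION

The dual of a non-convex minimization problem is often another minimization problem. Toland [15] constructed such duals for differences of convex functionals. Auchmuty [5] derived both problems from a Lagrangian $L$ by
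$$f(x)=\inf_y L(x,y),\qquad g(y)=\inf_x L(x,y).\tag{1.1}$$
His main comparison [5, Theorems 5.3 and 5.4] concerns spaces of equal finite dimension and a critical point $(\hat x,\hat y)$ at which the blocks of $D^2L$ are non-singular. It says that $\hat x$ is non-degenerate if and only if $\hat y$ is, and that their Morse indices then agree. He also compared local minima in Banach spaces [5, Section 6].

Further invariants have since been compared. Gao and Wu [8] treated non-degenerate extrema of quartic problems in unequal dimensions. For differences of convex functions, Zhang [17] gave conditions under which duality preserves the homotopy types of sublevel sets, Morse critical points, min-max values and handle decompositions. For Clarke's duality, Abbondandolo and Kang [1] obtained an isomorphism of filtered chain complexes. They also sketched, following Abbondandolo and Schwarz, a change of variables relating the two functionals after both domains have been enlarged.

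We ask whether $f$ and $g$ are the *same function* in different coordinates, without such an enlargement. Suppose that $L$ is smooth and coercive on $\mathbb R^m\times\mathbb R^m$, with positive-definite partial Hessians. Let $d$ be the largest value of index plus nullity at a critical point. Theorem 5.1 gives a diffeomorphism $\Phi$ of $\mathbb R^m$ with
$$g\circ\Phi=f$$
whenever $m\ge 2d+1$, and for every $d$ when the coupling is bilinear. It also covers unequal dimensions, and it implies the index theorems of [5].

This conclusion is strictly stronger than a homotopy equivalence of sublevel sets. For each $m\ge3$, Theorem 7.1 gives a Lagrangian with $d=\lceil m/2\rceil$ for which the sublevel sets are homotopy equivalent but $\Phi$ does not exist, even as a homeomorphism.

The main step is to cancel a square from an equivalence between $f(x)+u^2$ and $g(y)+u^2$. For germs at one critical point this is classical [4, Section 11]. The global statement is an analog, for functions with arbitrary critical sets, of the stable classification of manifolds and thickenings by Mazur [11] and Wall [16]. We use their strategy of general position and tangential data.

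Section 2 contains the definitions and two deformation lemmas. Sections 3 and 4 prove the cancellation theorem, and Section 5 applies it to dual principles. Section 6 treats Hilbert spaces, and two examples follow. Smooth means $C^\infty$, and coercive means tending to $+\infty$ at infinity. Standard facts of differential topology are used as in [9, 12].

## 2. LAGRANGIANS AND EQUIVALENT FUNCTIONALS

Let $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$, and consider the following conditions.

**(L1)** $L$ is smooth and coercive.

**(L2)** The partial Hessians $D_{11}L$ and $D_{22}L$ are positive-definite everywhere.

Under these conditions the infima in (1.1) are attained at unique points $\xi(x)$ and $\eta(y)$, which depend smoothly on $x$ and $y$. Thus $f$ and $g$ are smooth and coercive. Since $Df(x)=D_1L(x,\xi(x))$, the critical points $(\hat x,\hat y)$ of $L$ project bijectively onto those of $f$, and likewise onto those of $g$. We call $\hat x$ and $\hat y$ *dual critical points*.

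An *equivalence* from a function $F$ to a function $G$ is a diffeomorphism $\Phi$ between their domains with $G\circ\Phi=F$. Write
$$F^{[k]}(x,u)=F(x)+|u|^2,\qquad u\in\mathbb R^k.$$
Let $d(F)$ be the largest number of non-positive eigenvalues of $D^2F$ at a critical point. This number is invariant under equivalence, and $d(F^{[k]})=d(F)$.

The next two lemmas are instances of Moser's path method [13]. The first is a global form of the Morse lemma with parameters.

**Lemma 2.1.** *Assume (L1) and $D_{22}L>0$. Then there is an equivalence from $f^{[m]}$ to $L$ which takes $(x,0)$ to $(x,\xi(x))$.*

*Proof.* For $0\le s\le1$ put
$$\phi_s(x,v)=(1-s)|v|^2+s\,[L(x,\xi(x)+v)-f(x)].$$
By Taylor's formula, $\nabla_v\phi_s=B_sv$ and $\partial_s\phi_s=\langle Cv,v\rangle$, where $B_s(x,v)$ and $C(x,v)$ are smooth symmetric matrices and $B_s>0$. Hence $\phi_s$ is constant along the solutions of $dv/ds=-B_s^{-1}Cv$.

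For fixed $x$, the function $\phi_s$ is coercive in $v$, uniformly in $s$. So every solution extends to $[0,1]$. The time-one map is therefore a diffeomorphism. It fixes $v=0$ and pulls $\phi_1$ back to $|v|^2$. ∎

Under (L1) and (L2), it follows that $f^{[m]}$, $L$ and $g^{[n]}$ are equivalent. In particular $d(f)=d(L)=d(g)$, and corresponding sublevel sets of $f$ and $g$ are homotopy equivalent.

**Lemma 2.2.** *Let $F$ be smooth on an open set $O$, and let $e^1_t,\dots,e^k_t$, $0\le t\le1$, be smooth families of vector fields on $O$. Put $\lambda^i_t=DF\,e^i_t$, and assume that the matrix $(D\lambda^i_t\,e^j_t)$ is everywhere invertible. Then there is a smooth time-dependent vector field which vanishes at the critical points of $F$ and whose local flow $\theta_t$ obeys $\lambda_t\circ\theta_t=\lambda_0$. Moreover, $F$ is constant on each trajectory on which $\lambda_t=0$.*

*Proof.* Let $v_t$ be the unique combination of the $e_t^j$ with $\partial_t\lambda_t+D\lambda_t\,v_t=0$. At a critical point $\partial_t\lambda_t=0$, so $v_t=0$. The derivative $DF\,v_t$ is a combination of the $\lambda^j_t$, which gives the last statement. ∎

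## 3. NEIGHBORHOODS OF THE CRITICAL SET

In this section and the next, $f,g:\mathbb R^m\to\mathbb R$ are any smooth coercive functions, and $\Psi$ is an equivalence from $F=f^{[1]}$ to $g^{[1]}$. We put $d=d(f)=d(g)$ and assume that
$$m\ge2d+1.\tag{3.1}$$
Identify $\mathbb R^m$ with $\{u=0\}\subset\mathbb R^{m+1}$. The critical sets $K$ of $f$ and $K'$ of $g$ then obey $\Psi(K)=K'$.

**Lemma 3.1.** *There is a smooth family of vector fields $e_t$ on $\mathbb R^{m+1}$ with $e_0=\partial_u$, $e_1=\Psi^*\partial_u$ and $D^2F(e_t,e_t)>0$ on $K$ for $0\le t\le1$.*

*Proof.* Write $Q=D^2F$, and call a vector $v$ positive if $\langle Qv,v\rangle>0$. Both $e_0$ and $e_1$ are positive on $K$. Choose a smooth function $\epsilon>0$ such that
$$v_0=e_0+\epsilon c,\qquad v_1=e_1+\epsilon c$$
are positive on $K$ for every constant vector $c$ with $|c|\le1$.

For $p\in K$, let $E_p$ be the sum of the eigenspaces of $Q(p)$ with non-positive eigenvalues. We claim that, for almost every $c$,
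$$(1-s)v_0(p)+sv_1(p)\notin E_p\qquad\text{for all }p\in K,\ 0\le s\le1.\tag{3.2}$$
Fix $p_0\in K$. The rank of $Q(p_0)$ is at least $m+1-d$, so near $p_0$ the set $K$ lies in a $d$-dimensional submanifold. Take $\delta>0$ smaller than the least positive eigenvalue of $Q(p_0)$. Near $p_0$, the spectral subspaces of $Q$ for $(-\infty,\delta)$ form a smooth bundle of rank at most $d$ which contains the $E_p$. Thus the vectors $c$ which violate (3.2) near $p_0$ lie in a smooth image of a manifold of dimension at most $2d+1<m+1$. Countably many such neighborhoods cover $K$, and the claim follows.

Fix such a $c$ with $|c|\le 1$. Let $Q^+=(Q+|Q|)/2$, which is continuous, and consider the polygonal path of vector fields with vertices
$$e_0,\quad v_0,\quad Q^+v_0,\quad Q^+v_1,\quad v_1,\quad e_1.$$
We check that it is positive on $K$.

- The first and last segments are positive by the choice of $\epsilon$.
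- The middle segment lies in the range of $Q^+$, and it avoids $0$ by (3.2).
- In $(1-s)v_k+sQ^+v_k$, the eigencomponents of $v_k$ in $E_p$ are multiplied by $1-s$, and the others by at least $1-s$. So the remaining two segments are positive.

Positivity on the closed set $K$ survives a sufficiently fine smooth approximation with fixed ends. ∎

For a local diffeomorphism $\Phi$ between subsets of $\mathbb R^m$, write
$$T\Phi(x)=(\Phi(x),\,D\Phi(x)\oplus1)\in\mathbb R^m\times GL_{m+1}.$$

**Lemma 3.2.** *There are an open neighborhood $U$ of $K$ in $\mathbb R^m$, a smooth open embedding $J:U\to\mathbb R^m$ and a continuous map $\mathbf j=(j,\Xi):\mathbb R^m\to\mathbb R^m\times GL_{m+1}$ such that*

(i) *$g\circ J=f$ on $U$, and $J=\Psi$ on $K$;*

(ii) *$g\circ j\le f$ everywhere, and $\mathbf j=TJ$ on $U$.*

*Proof.* Put $\lambda_t=DF\,e_t$, so that $\lambda_0=2u$ and $\lambda_1=2u\circ\Psi$. By Lemma 3.1, $D\lambda_t\,e_t>0$ for all $t$ on a neighborhood of $K$. The flow of Lemma 2.2 fixes $K$. Hence $z_t(x)=\theta_t(x,0)$ is defined for $0\le t\le1$ and all $x$ in an open neighborhood $U_1$ of $K$.

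Each $z_t$ is an embedding with $\lambda_t\circ z_t=0$ and $F\circ z_t=f$. Therefore $\Psi(z_1(x))=(J(x),0)$, where $J$ is an open embedding which obeys (i).

Let $P_t(x)$ be the matrix with columns $\partial z_t/\partial x_1,\dots,\partial z_t/\partial x_m$ and $e_t(z_t)$. Its first $m$ columns span $\ker D\lambda_t$, and its last does not lie in this kernel. So $P_t$ is invertible. Also $P_0=I$ and $D\Psi(z_1)P_1=DJ\oplus1$.

Choose a continuous $\chi:\mathbb R^m\to[0,1]$, supported in $U_1$ and equal to $1$ on an open neighborhood $U$ of $K$. With $t=\chi(x)$, let $j(x)$ consist of the first $m$ coordinates of $\Psi(z_t(x))$, and let $\Xi(x)=D\Psi(z_t(x))P_t(x)$. Outside $U_1$ use $z_0(x)=(x,0)$ and $P_0=I$. Then $g(j(x))\le F(z_t(x))=f(x)$, and (ii) holds. ∎

Next we construct a descending flow whose unstable sets are small. Its metric gives extra weight to the positive eigenvalues of the Hessian, a device from the theory of $q$-convex functions [3]. The covering argument is that of Douady and Oesterlé [6]. Hausdorff measure is denoted by $\mathcal H^k$.

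**Lemma 3.3.** *After shrinking $U$, one can find complete smooth vector fields $\zeta,\zeta'$ on $\mathbb R^m$, an open neighborhood $U_0\subset U$ of $K$, and regular values $a_0<a_1<\cdots\to\infty$ with $a_0<\min f$, such that the following hold.*

(i) *$\zeta=0$ on $K$ and $Df\,\zeta<0$ elsewhere. The same is true of $\zeta'$, $K'$ and $g$. Also $J_*\zeta=\zeta'$ on $J(U)$.*

(ii) *An arc of an orbit of $\zeta$ which lies in a slab $f^{-1}[a_i,a_{i+1}]$ and meets $U_0$ lies in $U$.*

(iii) *The set $A_i$ of points whose whole backward orbit lies in this slab is a compact subset of $U$. The set $S_i=A_i\cap f^{-1}(a_i)$ obeys $\mathcal H^d(S_i)=0$.*

*Proof.* The $(d+1)$st smallest eigenvalue $\mu_{d+1}$ of $D^2f$ is continuous and positive on $K$. Choose a smooth $\beta>0$ with $\beta\mu_{d+1}>d$ on $K$, and put
$$\zeta=-\rho\exp(\beta D^2f)\nabla f,$$
where the smooth function $\rho>0$ makes $\zeta$ bounded. Let $\varphi_t$ be its flow.

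On $K$ the matrix $-D\zeta$ is symmetric. Its eigenvalues are $\rho\mu e^{\beta\mu}$, where $\mu$ runs through those of $D^2f$. One has $\mu e^{\beta\mu}\ge-1/\beta$ always, and $\mu e^{\beta\mu}\ge\mu$ for $\mu>0$. So any $d+1$ eigenvalues of $-D\zeta$ have positive sum, and
$$\|\wedge^{d+1}D\varphi_1\|<1\tag{3.3}$$
on $K$.

Obtain $\zeta'$ by patching $J_*\zeta$, near $K'$, with $-\nabla g/(1+|\nabla g|^2)$. Multiplying both $\zeta$ and $\zeta'$ by the same positive function of the value of $f$ or $g$, we may assume that both are bounded, hence complete. This only changes $\rho$. Shrink $U$ so that (i) holds and (3.3) holds on $U$.

Choose $U_0$ with $\overline{U}_0\subset U$. On the compact set $\{f\le c\}\setminus U_0$, the ratio $|Df\,\zeta|/|\zeta|$ has a positive lower bound. Also $\overline U_0\cap\{f\le c\}$ has positive distance from the complement of $U$. Hence $f$ varies by at least some $\delta(c)>0$ along any arc in $\{f\le c\}$ which meets $U_0$ and leaves $U$. By Sard's theorem we may choose the $a_i$ close enough together that (ii) holds.

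The set $A=A_i$ is compact. A bounded half-orbit accumulates at $K$, so $A\subset U$ by (ii). Let $q<1$ bound the left side of (3.3) on $A$.

Let $k$ be a positive integer and $x\in\varphi_{-k}(A)\subset A$. The points $x,\varphi_1(x),\dots,\varphi_k(x)$ all lie in $A$. So the singular values $\alpha_1\ge\alpha_2\ge\cdots$ of $D\varphi_k(x)$ obey
$$\alpha_1\cdots\alpha_{d+1}\le q^k,\qquad \alpha_{d+1}<1.$$
For fixed $k$, the value $\alpha_{d+1}$ has a positive lower bound on $\varphi_{-k}(A)$. Thus, if $\delta$ is small, $\varphi_k$ maps a set of diameter $r\le\delta$ containing $x$ into a box with sides
$$4r\alpha_1,\ \dots,\ 4r\alpha_d,\ 4r\alpha_{d+1},\ \dots,\ 4r\alpha_{d+1}.$$
This box is covered by at most $c_m\alpha_1\cdots\alpha_d/\alpha_{d+1}^d$ cubes of diameter $r\alpha_{d+1}$, where $c_m$ depends only on $m$. The Hausdorff premeasures therefore satisfy
$$\mathcal H^{d+1}_\delta(A)\le c_mq^k\,\mathcal H^{d+1}_\delta(\varphi_{-k}A)\le c_mq^k\,\mathcal H^{d+1}_\delta(A)<\infty.$$
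Taking $c_mq^k<1$ gives $\mathcal H^{d+1}(A)=0$.

By the coarea inequality [7, 2.10.25], $\mathcal H^d(A\cap f^{-1}(t))=0$ for almost every $t$. For $t$ slightly larger than $a_i$, the flow gives a diffeomorphism of level sets which carries $S_i$ into this slice. This proves (iii). ∎

## 4. CANCELLATION OF A SQUARE

We now build a global equivalence one slab at a time. Write $M_a=\{f\le a\}$ and $M'_a=\{g\le a\}$. Fix $a=a_i$ and $b=a_{i+1}$, and put
$$V=f^{-1}(a),\qquad V'=g^{-1}(a),\qquad A=A_i,\qquad S=S_i.$$
The first lemma is a smooth version of the fact that Hausdorff measure controls embedding dimension (compare [10]).

**Lemma 4.1.** *There is a compact submanifold $H\subset V\cap U$, of codimension zero in $V$, which contains $S$ in its interior and is built from handles of index less than $d$.*

*Proof.* If $d=0$, then $S$ is empty and we take $H$ empty. Otherwise choose a compact codimension-zero submanifold $H_0\subset V\cap U$ with $S$ in its interior. Take a self-indexing Morse function $\mu$ on $H_0$ with $\partial H_0$ as its top level, and put $H_1=\{\mu\le d-\frac12\}$. An interior point of $H_0$ descends into the interior of $H_1$ unless it lies on one of finitely many stable manifolds $\Theta$, each of codimension $l\ge d$.

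Choose $k$ vector fields, supported in the interior of $H_0$, which span the tangent spaces along $S$. Composing their flows gives diffeomorphisms $\chi_c$, $c\in\mathbb R^k$. For $c$ small and $v$ near $S$, the map $c\mapsto\chi_c(v)$ is a submersion.

In this range, $\{(v,c):\chi_c(v)\in\Theta\}$ is a manifold which projects submersively to $V$, with fibers of dimension $k-l$. Its part over $S$ is locally diffeomorphic to a subset of $S\times\mathbb R^{k-l}$, and so is $\mathcal H^k$-null. Its projection to $\mathbb R^k$ is then null as well. Hence some $\chi_c(S)$ misses every $\Theta$.

By compactness, the descending flow of $\mu$, cut off near $\partial H_0$, carries $\chi_c(S)$ into the interior of $H_1$ in finite time. Let $H$ be the preimage of $H_1$ under these two diffeomorphisms. ∎

The orbits of $\zeta$ and the values of $f$ identify a neighborhood of $V$ with $V\times(a-\epsilon,a+\epsilon)$, and similarly for $V'$. Call an equivalence $M_a\to M'_a$ *straight* if it has the form $(v,s)\mapsto(\psi(v),s)$ near $V$. By Lemma 3.3(i), $J$ has this form near $H$. For an immersion $\iota:H\to V'$, let
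$$T\iota:H\to M_a'\times GL_{m+1}$$
be the restriction of $T(\iota\times\mathrm{id})$ to $H$.

We shall use the equidimensional immersion theorem [14]. It states that if a compact manifold $H$ is built from handles of index less than $\dim H=\dim V'$, then differentiation is a weak homotopy equivalence from the space of immersions $H\to V'$ to the space of bundle maps $TH\to TV'$ which are isomorphisms on fibers.

**Lemma 4.2.** *Let $\iota_0,\iota_1:H\to V'$ be embeddings. Any homotopy from $T\iota_0$ to $T\iota_1$ in $M'_a\times GL_{m+1}$ can be deformed, with fixed ends, to one of the form $T\iota_t$, where $\iota_t$ is a smooth isotopy.*

*Proof.* We may assume $d\ge1$. A $C^2$-small perturbation of $g$ in the interior of $M'_a$ gives a Morse function with indices at most $d$. So $M'_a$ is obtained from $V'$, up to homotopy, by attaching cells of dimension at least $m-d$. By (3.1), the inclusion $V'\subset M'_a$ is $d$-connected. The inclusion $GL_{m-1}\subset GL_{m+1}$ is $(m-2)$-connected, and $m-2\ge d$.

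For $v\in H$, consider the pairs $(v',\alpha)$ where $\alpha:T_vV\to T_{v'}V'$ is an isomorphism. They form a bundle over $V'$ with fiber $GL_{m-1}$. By the preceding paragraph, the inclusion
$$(v',\alpha)\mapsto(v',\alpha\oplus1\oplus1)\in M'_a\times GL_{m+1}$$
is $d$-connected. Here the first $1$ acts in the collar direction.

Up to homotopy, the pair $(H\times[0,1],H\times\{0,1\})$ has relative cells of dimension at most $d$. Cell by cell, the given homotopy therefore deforms, with fixed ends, to a path of bundle maps. By the immersion theorem it deforms further to a smooth path of immersions $\iota_t$.

Let $r_s:H\to H$, $s\ge0$, be the descending flow of a Morse function giving the handle decomposition of $H$. The compact set $\Delta=\bigcap_sr_s(H)$ is a finite union of cells of dimension at most $d-1$. The triples $(v_1,v_2,t)$ with $v_1\ne v_2$ in $\Delta$ form finitely many manifolds of dimension at most $2d-1$. The diagonal of $V'\times V'$ has codimension $m-1>2d-1$. By transversality, a small perturbation of the path away from its ends makes every $\iota_t$ injective on $\Delta$.

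Since the $\iota_t$ are immersions, compactness shows that they all embed one neighborhood of $\Delta$. This neighborhood contains some $r_\tau(H)$. Thus the three sides
$$\iota_0\circ r_s,\qquad \iota_t\circ r_\tau,\qquad \iota_1\circ r_{\tau-s}\qquad(0\le s\le\tau)$$
of the square of immersions $\iota_t\circ r_s$ form an isotopy. It is homotopic, with fixed ends, to the fourth side $\iota_t$. ∎

**Lemma 4.3.** *Let $\Phi:M_a\to M'_a$ be a straight equivalence with $\Phi=J$ on $H$. Then $\Phi$ extends to a straight equivalence $M_b\to M'_b$ which equals $J$ near $A$.*

*Proof.* In this proof an arc means a maximal piece of an orbit in the slab. Let $C$ be the compact set of points whose whole forward orbit lies in the slab. Define $A',C',S'$ for $g$ in the same way as $A,C,S$.

By Lemma 3.3, $J$ maps the arcs which meet $U_0$ bijectively onto the arcs of $\zeta'$ which meet $J(U_0)$. Since bounded half-orbits accumulate at critical points,
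$$J(A)=A',\qquad J(C)=C',\qquad J(S)=S'.$$

Each point of the slab outside $C$ lies on an arc ending at some $v\in V$. If $v\notin S$, then $\Phi(v)\notin S'$, and the arcs ending at $v$ and $\Phi(v)$ both take every value in $[a,b]$. If $v\in S$, then $J$ maps the first arc onto the second. In both cases we may match points of equal value. The end point and the value are smooth coordinates off $C$, so this defines a diffeomorphism between the complements of $C$ and $C'$ in the slabs. On $C$ put $\Phi=J$. We obtain a bijection which preserves values and arcs.

It remains to show that $\Phi=J$ near $A\cup C$. Let $x_k\notin C$ converge in the slab to $x\in A\cup C$. The arc through $x$ meets $U_0$, so the arc through $x_k$ does too when $k$ is large.

Let $v$ be a limit point of the end points $\varphi_{t_k}(x_k)\in V$, and pass to a subsequence. If $t_k\to\infty$, the backward orbit of $v$ stays in the slab. If $t_k$ stays bounded, then $v$ lies on the arc through $x$, so $x\notin C$ and $x\in A$. In either case $v\in S$. Hence the end points lie in $H$ for large $k$, and then $\Phi(x_k)=J(x_k)$.

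Thus $\Phi$ is a diffeomorphism of the slabs. It preserves arcs, so it is straight at level $b$ and joins smoothly with the given map at level $a$. ∎

**Theorem 4.4.** *Let $f,g:\mathbb R^m\to\mathbb R$ be smooth and coercive, with $m\ge2d(f)+1$. If $\Psi$ is an equivalence from $f^{[1]}$ to $g^{[1]}$, then there is an equivalence from $f$ to $g$ which agrees with $\Psi$ on the critical set.*

*Proof.* We construct straight equivalences $\Phi_i:M_{a_i}\to M'_{a_i}$ such that

(a) $\Phi_i=J$ near $K\cap M_{a_i}$;

(b) $T\Phi_i$ and $\mathbf j$ are homotopic as maps $M_{a_i}\to M'_{a_i}\times GL_{m+1}$.

For $i=0$ both sublevel sets are empty. Suppose that $\Phi_i$ is given, and use the notation of this section.

On $H$, the homotopy (b) runs from $T\iota_0$ to $T\iota_1$, where $\iota_0=\Phi_i|_H$ and $\iota_1=J|_H$. Lemma 4.2 deforms it to $T\iota_t$ for an isotopy $\iota_t$. By isotopy extension, $\iota_t=\psi_t\circ\iota_0$ for a smooth family of diffeomorphisms $\psi_t$ of $V'$ with $\psi_0=\mathrm{id}$.

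In a thin collar $V\times[a-\epsilon,a]$ put
$$\Phi^t(v,s)=(\psi_{t\sigma(s)}(\Phi_i(v)),\,s),$$
where $\sigma$ is smooth, takes values in $[0,1]$, vanishes near $a-\epsilon$ and equals $1$ near $a$. Elsewhere put $\Phi^t=\Phi_i$. These are straight equivalences with $T\Phi^t|_H=T\iota_t$.

Run $T\Phi^t$ backward and then follow (b). This gives a homotopy from $T\Phi^1$ to $\mathbf j$ whose restriction to $H$ is a null-homotopic loop of maps. By the homotopy extension property, we may replace it by a homotopy which is stationary on $H$.

Extend $\Phi^1$ to $\Phi_{i+1}$ by Lemma 4.3. The critical points in the slab lie in $A$, so (a) holds.

To prove (b), choose a compact neighborhood $B$ of $A$ in the slab such that $B\cap V\subset H$ and $T\Phi_{i+1}=TJ=\mathbf j$ on $B$. Our homotopy extends to $M_a\cup B$ by keeping it stationary on $B$. The compact sets $\varphi_t(M_b)$ decrease as $t\to\infty$. Their intersection lies in $\{f<a\}\cup A$, of which $M_a\cup B$ is a neighborhood. Hence $\varphi_\tau(M_b)\subset M_a\cup B$ for some $\tau$. As maps $M_b\to M_b'\times GL_{m+1}$, we then have
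$$T\Phi_{i+1}\simeq (T\Phi_{i+1})\circ\varphi_\tau\simeq\mathbf j\circ\varphi_\tau\simeq\mathbf j.$$
This completes the induction.

If the collars are thin enough, then $\Phi_{i+1}=\Phi_i$ on $M_{a_{i-1}}$ for $i\geq 1$. So the sequence is eventually constant on each sublevel set, and its limit is the required equivalence. ∎

## 5. EQUIVALENCE IN FINITE DIMENSIONS

We return to the functionals (1.1). Since the two variables play symmetric roles, we may take $n\le m$. Consider one further condition.

**(L3)** There is an injective linear map $R:\mathbb R^n\to\mathbb R^m$ with $D^2L(z)\big((v,0),(0,Rv)\big)\ge0$ for all $z$ and $v$.

This holds for every Lagrangian with bilinear coupling,
$$L(x,y)=l_1(x)+l_2(y)+\langle\Lambda x,y\rangle.\tag{5.1}$$
Indeed, a polar decomposition $\Lambda=RP$, with $R$ an isometry and $P\ge0$, gives $\langle\Lambda v,Rv\rangle=\langle Pv,v\rangle\ge0$.

**Theorem 5.1.** *Let $L$ obey (L1) and (L2), and let $n\le m\le N$. Assume either that $N\ge2d(L)+1$ or that (L3) holds. Then there is an equivalence from $f^{[N-n]}$ to $g^{[N-m]}$ which takes $(\hat x,0)$ to $(\hat y,0)$ for every pair of dual critical points.*

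*In particular, if $m\ge2d(L)+1$ or (L3) holds, there is a diffeomorphism $\Phi:\mathbb R^n\times\mathbb R^{m-n}\to\mathbb R^m$ with $\Phi(\hat x,0)=\hat y$ for all such pairs and*
$$g(\Phi(x,u))=f(x)+|u|^2\qquad\text{for all }x,u.\tag{5.2}$$

*Proof.* Two applications of Lemma 2.1 give an equivalence from $f^{[m]}$ to $g^{[n]}$ which matches dual critical points. This settles $N\ge n+m$.

If $2d(L)+1\le N<n+m$, apply Theorem 4.4 to $f^{[k-n]}$ and $g^{[k-m]}$ for $k=n+m-1,\dots,N$ in turn.

Now assume (L3). It suffices to treat $N=m$. Take a basis $v_1,\dots,v_n$ of $\mathbb R^n$, and apply Lemma 2.2 to $L$ with the constant fields
$$e^i_t=(tv_i,\,(1-t)Rv_i).$$
The matrix in that lemma is $\big(D^2L(e_t^i,e_t^j)\big)$, which is positive-definite by (L2) and (L3). A trajectory with $\lambda_t=0$ stays in a compact level set, so it extends to $[0,1]$. We obtain a diffeomorphism from $\{\lambda_0=0\}$ to $\{\lambda_1=0\}$ which preserves $L$ and fixes its critical points.

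The second set is the graph of $\eta$, and there $L$ equals $g$. The first is the graph of the minimizer in
$$\ell(x,y')=\min_vL(x,y'+Rv),\qquad y'\perp\operatorname{range}R,$$
and there $L$ equals $\ell$. The function $\ell$ is smooth and coercive. Its Hessian in $y'$ is a Schur complement of $D_{22}L$, and so is positive-definite. Since $\min_{y'}\ell=f$, Lemma 2.1 gives an equivalence from $f^{[m-n]}$ to $\ell$, and the result follows. ∎

Thus a single map identifies all level sets, sublevel sets and superlevel sets, together with their positions in $\mathbb R^m$.

**Corollary 1.** *If (L1) and (L2) hold and $m>2n$, then (5.2) holds for some diffeomorphism $\Phi$.*

*Proof.* One has $d(L)=d(f)\le n$. ∎

This applies, for instance, to the regularized least-squares Lagrangian $|\mathcal B(x,y)-c|^2+|x|^2+|y|^2$, for any vector-valued bilinear map $\mathcal B$, when $m>2n$.

**Corollary 2.** *Let $k_1,k_2:\mathbb R^n\to\mathbb R$ be smooth and superlinear, with positive-definite Hessians. If $k_1-k_2$ is coercive, it is equivalent to its Toland dual $k_2^*-k_1^*$.*

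*Proof.* The Lagrangian $L=k_1(x)+k_2^*(y)-\langle x,y\rangle$ is smooth and obeys (L2) and (L3). On a sublevel set, $x$ is bounded because $L\ge k_1-k_2$. Then $y$ is bounded because $k_2^*$ is superlinear. ∎

*Remarks.* If $-L$ obeys the hypotheses for (5.2), the theorem applies to the anomalous duality of [5], where $f=\sup_yL$ and $h=\sup_xL$. It gives $h(\Phi(x,u))=f(x)-|u|^2$.

Theorems 5.3 and 5.4 of [5] compare the two Schur complements of a symmetric block matrix $Q$ whose diagonal blocks are definite and of the same sign. We may take that sign to be positive. Apply Theorem 5.1 to
$$L(z)=\tfrac12\langle Qz,z\rangle+|x|^4+|y|^4,\qquad z=(x,y),$$
and differentiate (5.2) twice at the origin. This recovers both results, with no restriction on the dimensions or on the off-diagonal block.

## 6. EQUIVALENCE IN HILBERT SPACES

With infinitely many convex directions, extra squares can be absorbed instead of cancelled. The argument uses a reduction of the kind introduced by Amann [2], and it needs no derivatives.

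Let $X,Y$ be separable real Hilbert spaces, and assume the following.

**(H1)** $L:X\times Y\to\mathbb R$ is uniformly continuous on bounded sets.

**(H2)** There are closed infinite-dimensional subspaces $X_1\subset X$ and $Y_1\subset Y$, and a number $\delta>0$, such that $L(z+\cdot)-\delta\|\cdot\|^2$ is convex on $X_1\times Y$ and on $X\times Y_1$ for every $z$.

These hypotheses are not comparable with those of [5, Theorem 6.2]. They require more convexity, but they allow a compact coupling.

**Theorem 6.1.** *Under (H1) and (H2), there is a homeomorphism $\Phi:X\to Y$ with $g\circ\Phi=f$. It takes $\hat x$ to $\hat y$ whenever $\hat z=(\hat x,\hat y)$ minimizes $L$ on both $\hat z+(X_1\times Y)$ and $\hat z+(X\times Y_1)$. This includes all local minima and all Gâteaux critical points of $L$.*

*Proof.* Let $F$ be continuous on a Hilbert space $E^\perp\oplus E$, and suppose that $F(z+\cdot)-\delta\|\cdot\|^2$ is convex on $E$ for each $z\in E^\perp$. Then $F(z+\cdot)$ has a unique minimizer $\mu(z)\in E$. If $F_0(z)$ is the minimum value, then
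$$\phi(z,v):=F(z+\mu(z)+v)-F_0(z)\ge\delta\|v\|^2\qquad(v\in E).\tag{6.1}$$

Suppose that $F$ is uniformly continuous on bounded sets, and fix $r>0$. For $z'$ near $z$, (6.1) shows that $F(z'+\cdot)$ is larger on the sphere of radius $r$ about $\mu(z)$ than at its center. By convexity $\|\mu(z')-\mu(z)\|<r$. So $\mu$ is continuous in this case.

Whenever $\mu$ is continuous, the map
$$z+\mu(z)+v\longmapsto(z,u),\qquad u=\sqrt{\phi(z,v)}\;v/\|v\|,\tag{6.2}$$
with $u=0$ at $v=0$, is continuous. It is bijective, because $\phi$ increases strictly from $0$ to $\infty$ along each ray. Its inverse is continuous at $u=0$ by (6.1). If $(z_k,u_k)\to(z,u)$ with $u\ne0$, then the directions of the $v_k$ converge and their lengths are bounded. Any limit $r$ of these lengths is the unique root of $\phi(z,ru/\|u\|)=\|u\|^2$. Thus (6.2) is a homeomorphism, and it transforms $F$ into $F_0(z)+\|u\|^2$.

Taking $F=L$ and $E=Y$ shows that $f$ is continuous. Taking $E=X_1\times Y$ transforms $L$ into $f_0(z)+\|u\|^2$, with $z\in X_1^\perp$ and $u\in X_1\times Y$.

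Partial minimization preserves convexity, so the construction also applies to $F=f$ and $E=X_1$. The minimizer is the first component of the previous one, and hence is continuous. So $f$ is transformed into $f_0(z)+\|u\|^2$, with $u\in X_1$.

The spaces $X_1$ and $X_1\times Y$ are linearly isometric. Hence a homeomorphism transforms $f$ into $L$. It takes $\hat x$ to $\hat z$, since both correspond to $u=0$. The same argument applies to $g$. ∎

**Corollary.** *Let $X,Y$ be infinite-dimensional and let $L$ have the form (5.1). Suppose that $\Lambda$ is compact and that $l_1,l_2$ are strongly convex and bounded on bounded sets. Then $g\circ\Phi=f$ for a homeomorphism $\Phi:X\to Y$. It takes $\hat x$ to $\hat y$ whenever $\hat x$ minimizes $L(\cdot,\hat y)$ and $\hat y$ minimizes $L(\hat x,\cdot)$.*

*Proof.* The functions $l_1,l_2$ are Lipschitz on bounded sets, so (H1) holds. Choose $\delta>0$ such that each $l_k-2\delta\|\cdot\|^2$ is convex. Choose $X_1,Y_1$ of finite codimension on which $\Lambda$ and $\Lambda^*$, respectively, have norm at most $2\delta$. Then the quadratic form
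$$\delta(\|v\|^2+\|w\|^2)+\langle\Lambda v,w\rangle$$
is non-negative on $X_1\times Y$ and on $X\times Y_1$. This gives (H2). At a pair as in the statement, the same form is a lower bound for $L(\hat x+v,\hat y+w)-L(\hat x,\hat y)$. ∎

## 7. EXAMPLE I: LINKED CRITICAL SPHERES

The condition $m\ge2d+1$ is the same as $d<\lceil m/2\rceil$. We show that the first excluded value already gives a counterexample.

**Theorem 7.1.** *For each $m\ge2$ there is a Lagrangian on $\mathbb R^m\times\mathbb R^m$ which obeys (L1) and (L2), has $d(L)=\lceil m/2\rceil$, and admits no homeomorphism $\Phi$ with $g\circ\Phi=f$ that matches dual critical points. When $m\ge3$, it admits no homeomorphism with $g\circ\Phi=f$ at all.*

*Proof.* Put $p=\lceil m/2\rceil$, $q=m-p$ and $\Sigma=S^{p-1}\sqcup S^{q-1}$. Let $\mathbf b:\Sigma\to S^{m-1}$ be the inclusion of the unit spheres of the two factors of $\mathbb R^p\times\mathbb R^q$. Let $\mathbf a:\Sigma\to S^{m-1}$ be a smooth embedding which sends the two spheres into opposite open hemispheres. Let $\Gamma\subset\mathbb R^{2m}$ be the image of $(\mathbf a,\mathbf b)$.

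*Step 1: a convex function with an edge along $\Gamma$.* For $\gamma=(a,b)\in\Gamma$ put $\bar\gamma=(a,-b)$. These two vectors are orthogonal to each other and to $T_\gamma\Gamma$. Let $\Omega_\gamma$ be the orthogonal complement of $\gamma$, $\bar\gamma$ and $T_\gamma\Gamma$. A tubular neighborhood of $\Gamma$ has coordinates
$$z=\tau\gamma+\sigma\bar\gamma+\omega,\qquad\omega\in\Omega_\gamma,$$
with $\tau$ near $1$. For $0<\kappa\le\frac12$, define the convex homogeneous function
$$\nu(z)=\max\Big\{\tfrac12\langle z,\gamma\rangle\pm\tfrac12(1+2\kappa)\langle z,\bar\gamma\rangle+\langle z,\omega\rangle:\ \gamma\in\Gamma,\ \omega\in\Omega_\gamma,\ |\omega|\le\kappa\Big\}.$$
At $z=\gamma'=(a',b')\in\Gamma$, the expression with the plus sign equals
$$1-\tfrac12(1+\kappa)|a-a'|^2+\tfrac12\kappa|b-b'|^2+\langle\gamma'-\gamma,\omega\rangle.$$
The minus sign interchanges the roles of $a$ and $b$. The last term is at most $C\kappa|\gamma-\gamma'|^2$, because $\omega$ is normal to $\Gamma$. Both $|a-a'|$ and $|b-b'|$ are comparable with $|\gamma-\gamma'|$. Hence $\nu=1$ on $\Gamma$ when $\kappa$ is small, and we fix such a $\kappa$. Then
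$$\nu(\tau\gamma)=\tau,\qquad \nu(z)\ge\tau+(1+2\kappa)|\sigma|+\kappa|\omega|.\tag{7.1}$$

*Step 2: a separately convex function near $\Gamma$.* Choose a smooth $\psi:\mathbb R\to\mathbb R$ such that

- $\psi=\kappa$ on $[0,\kappa/2]$, and $\psi'>0$ elsewhere;
- $\psi''\ge-1$, with equality on $(-\infty,-\kappa/4]$;
- $\psi'\le\frac12$ on $[0,\infty)$.

For $t\le-\kappa/4$ one has $\psi(t)\le\kappa-\frac12(t+\kappa/4)^2$. It follows that
$$\psi(t)-t\le\tfrac12+\tfrac54\kappa\ \text{ for all }t,\qquad\psi(t)-t<0\ \text{ for }t=\pm3.\tag{7.2}$$
For small $\epsilon>0$ write $\tau=1+\epsilon t$, $\sigma=\epsilon s$ and $\omega=\epsilon w$. On the set
$$B=\{|t|\le3,\ |s|\le1,\ |w|\le4/\kappa\}$$
define
$$P=1+\epsilon\big[\psi(t)+\tfrac12(1+\kappa)s^2+\tfrac18\kappa^2|w|^2\big].$$
By (7.1),
$$\frac{P-\nu}{\epsilon}\le\psi(t)-t+\big[\tfrac12(1+\kappa)s^2-(1+2\kappa)|s|\big]+\big[\tfrac18\kappa^2|w|^2-\kappa|w|\big].$$
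Both brackets are non-positive on $B$. The first equals $-\frac12-\frac32\kappa$ when $|s|=1$, and the second equals $-2$ when $|w|=4/\kappa$. With (7.2), this gives $P<\nu$ on $\partial B$. On the other hand, $P>\nu$ on the band
$$\Pi=\{s=0,\ w=0,\ 0\le t\le\kappa/2\}.$$

Uniformly on $B$,
$$\epsilon D^2P=\psi''\,d\tau^2+(1+\kappa)\,d\sigma^2+\tfrac14\kappa^2|d\omega|^2+O(\epsilon),$$
where the differentials are evaluated at $\gamma$. On a vector $(v,0)$ or $(0,v)$ one has $d\tau=\pm d\sigma$. So the leading term is at least $\kappa\,d\sigma^2+\frac14\kappa^2|d\omega|^2$. This vanishes only if the vector is tangent to $\Gamma$, which forces $v=0$ because $\mathbf a$ and $\mathbf b$ are immersions. Fix $\epsilon$ so small that $P$ obeys (L2) on $B$.

The radial derivative of $P$ is
$$\langle\nabla P,z\rangle=\tau\psi'(t)+\epsilon\big[(1+\kappa)s^2+\tfrac14\kappa^2|w|^2\big],$$
and it is positive on $B\setminus\Pi$.

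*Step 3: the Lagrangian.* Mollify $\nu$ and add a small multiple of $|z|^2$. This gives a smooth strongly convex function $\nu_1$ such that
$$P<\nu_1\text{ on }\partial B,\qquad P>\nu_1\text{ on }\Pi,\qquad\nu_1(0)<\min\big(1,\min_B\nu_1\big).$$
Let $\vartheta$ be a smooth convex function equal to $|r|$ outside a small interval about $0$. Put
$$L=\tfrac12\big[\nu_1+P+\vartheta(\nu_1-P)\big]\ \text{ on }B,\qquad L=\nu_1\ \text{ elsewhere}.$$
If the interval is small enough, then $L=\nu_1$ near $\partial B$ and $L=P$ near $\Pi$. On $B$, the gradient of $L$ is a convex combination of those of $\nu_1$ and $P$. Its Hessian is at least the same combination of their Hessians. Thus (L1) and (L2) hold.

By convexity, $\langle\nabla\nu_1,z\rangle\ge\nu_1(z)-\nu_1(0)$. So the radial derivative of $L$ is positive on $B\setminus\Pi$, and at all points outside $B$ where $L>L(0)$. The critical set therefore consists of $\Pi$ and the non-degenerate minimum of $\nu_1$. Along $\Pi$ the Hessian is positive-semidefinite, with kernel of dimension $p$ or $q$. Hence $d(L)=p$.

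*Step 4: the obstruction.* Let $c=1+\epsilon\kappa$ be the value of $L$ on $\Pi$. By the radial monotonicity just proved, $\{L<c\}$ is star-shaped about $0$. It contains $\lambda\gamma$ for $\gamma\in\Gamma$ and $0\le\lambda<1$. Its two projections $\{f<c\}$ and $W=\{g<c\}$ are thus star-shaped as well.

The local minima of $L$ at level $c$ form the set $\Pi\setminus\Gamma$. By Lemma 2.1 they project onto those of $f$ and of $g$. So $\mathbf a(\Sigma)$ consists of the limits of local minima of $f$ at level $c$ which are not themselves local minima. The set $\mathbf b(\Sigma)$ has the same description for $g$.

Suppose that $g\circ\Phi=f$ for a homeomorphism $\Phi$. Then $\Phi(\mathbf a(\Sigma))=\mathbf b(\Sigma)$. If $m\ge3$, a comparison of components shows that $\Phi$ takes the two spheres to the two spheres, in some order. If $m=2$, this is true when $\Phi$ matches dual critical points.

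Let $D_1,D_2$ be the closed unit balls of the factors of $\mathbb R^p\times\mathbb R^q$. Define $u_k:D_k\to\mathbb R^m$ by
$$u_k(\lambda y)=\lambda\Phi^{-1}(y),\qquad y\in\partial D_k,\ 0\le\lambda\le1.$$
Put $Z=\partial(D_1\times D_2)$, and let $\mathcal C$ be the space of pairs of distinct points of $\mathbb R^m$. By the choice of $\mathbf a$, the difference $u_1(y_1)-u_2(y_2)$ lies in a fixed open half-space for $(y_1,y_2)\in Z$. So $(u_1,u_2)$ maps $Z$ into a convex subset of $\mathcal C$ and is null-homotopic. Consequently $(\Phi u_1,\Phi u_2):Z\to\mathcal C$ is null-homotopic.

The map $\Phi u_k$ is the identity on $\partial D_k$, and it takes values in the star-shaped set $W\cup\partial D_k$. Within this set it is homotopic, relative to $\partial D_k$, to the inclusion of $D_k$. The sets $W$, $\partial D_1$ and $\partial D_2$ are disjoint, so these homotopies define a homotopy of maps $Z\to\mathcal C$. Hence the inclusion $Z\subset\mathcal C$ is null-homotopic.

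But its composition with $(y_1,y_2)\mapsto(y_1-y_2)/|y_1-y_2|$ is a homeomorphism of $Z$ onto $S^{m-1}$. This is a contradiction. ∎

## 8. EXAMPLE II: SEMILINEAR ELLIPTIC EQUATIONS

Let $\Omega$ be a non-empty bounded open subset of a Euclidean space. Let $k:\mathbb R\to\mathbb R$ be convex, with Lipschitz derivative, and suppose that $k(s)\ge cs^2-C$ for some $c>0$. Then $k^*$ is strongly convex and has at most quadratic growth. On $H_0^1(\Omega)\times L^2(\Omega)$ consider
$$L(u,v)=\int_\Omega\Big[\tfrac12|\nabla u|^2-uv+k^*(v)\Big]dx.$$
Let $G$ be the inverse of $-\Delta$ with Dirichlet conditions. The functionals (1.1) are
$$f(u)=\int_\Omega\Big[\tfrac12|\nabla u|^2-k(u)\Big]dx,\qquad g(v)=\int_\Omega k^*(v)\,dx-\tfrac12\langle Gv,v\rangle.$$
Up to the sign of $v$, this is the dual pair of [5, Section 12].

The embedding $H^1_0(\Omega)\subset L^2(\Omega)$ is compact, so the corollary to Theorem 6.1 applies. There is therefore a homeomorphism $\Phi:H_0^1(\Omega)\to L^2(\Omega)$ with $g\circ\Phi=f$. It sends each weak solution of $-\Delta u=k'(u)$ to $k'(u)$. Neither functional needs to be bounded below, and no non-resonance or Palais–Smale condition is required.
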